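\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{center}
\textbf{\LARGE Asymptotically Best Inequalities from\\[3pt] the Exponential Divergence Series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja introduced the \textit{exponential divergence} $E_K=\sum_t K_t/t!$ and related its first four terms to known symmetric divergence measures. We determine how far such relations can be improved with $N$ terms, as $N\to\infty$, on finite alphabets of unrestricted size. For the \textit{triangular}, \textit{Hellinger}, \textit{symmetric chi-square}, \textit{J}-, \textit{Jensen-Shannon} and \textit{arithmetic-geometric} divergences we find the exact asymptotics, constant included, of the least error of a linear formula, measured against $E_K$. It is $e^{-4\sqrt{2N}}$ times explicit powers of $N$ and $\ln N$. Under a fixed bound $E_K\leqslant M$ we find the exact asymptotics for arbitrary nonlinear formulas as well. For the Jensen-Shannon divergence, exact knowledge of the first four of the above measures reduces the error only by a factor of order $N^2\ln N$.
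\end{abstract}

\section{Introduction}

Let $\Gamma_n$, $n\geqslant2$, denote the set of probability vectors with $n$ positive entries. By a \textit{pair} we mean $(P,Q)\in\Gamma_n\times\Gamma_n$, with $n$ arbitrary. We study six measures of a pair.

\smallskip\noindent\textbf{$\bullet$ Algebraic Measures}
\[
\Delta=\sum_{i}\frac{(p_i-q_i)^2}{p_i+q_i},\quad
h=\frac12\sum_{i}(\sqrt{p_i}-\sqrt{q_i})^2,\quad
\Psi=\sum_{i}\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]
\textbf{$\bullet$ Logarithmic Measures}
\[
J=\sum_{i}(p_i-q_i)\ln\frac{p_i}{q_i},\quad
T=\sum_{i}\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}},\quad
I=\frac14J-T .
\]
In this order they are the triangular and Hellinger discriminations and the symmetric chi-square, J-, arithmetic-geometric and Jensen-Shannon divergences.

\subsection{Exponential Divergence Series}

Starting from measures of Jain and Srivastava \cite{jas}, Taneja \cite{tan} defined
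\[
K_t=\sum_{i}\frac{(p_i-q_i)^{2t+2}}{(p_iq_i)^{t+1/2}},\qquad
E_K=\sum_{t=0}^\infty\frac{K_t}{t!}
=\sum_{i}\frac{(p_i-q_i)^2}{\sqrt{p_iq_i}}\exp\frac{(p_i-q_i)^2}{p_iq_i}.
\]
His paper ends with relations involving $K_0,\dots,K_3$, for example
\begin{equation}\label{eq:tan}
\tfrac14\Psi+\Delta\leqslant K_0+\tfrac1{128}K_2\leqslant 8T+\tfrac3{256}K_2 .
\end{equation}
We ask how tight relations of this kind can become when $N$ terms are used.

Let $D$ be one of the six measures and $S$ a set of auxiliary measures among them. Let $\varepsilon_N(D\mid S)$ be the infimum of the numbers $\varepsilon$ for which there are real constants $c_t$, $c_X$ with
\[
\Big|D-\sum_{t<N}c_tK_t-\sum_{X\in S}c_XX\Big|\leqslant\varepsilon\,E_K\quad\text{for all pairs.}
\]
For $M>0$ let
\[
\Omega_N(D;M\mid S)=\sup\big|D(P\|Q)-D(P'\|Q')\big|,
\]
where the two pairs share the values of $K_0,\dots,K_{N-1}$, of $E_K$ and of every measure in $S$, and $E_K\leqslant M$. Thus $\frac12\Omega_N$ is the least worst-case error, over pairs with $E_K\leqslant M$, of an \textit{arbitrary} formula for $D$ in terms of these data. We omit $S$ when it is empty.

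Throughout, we write
\begin{equation}\label{eq:A}
\sigma=\sqrt{8N},\qquad A_N=\frac{e^{4-2\sigma}}{16\sqrt\pi\,\sigma^{3/2}} .
\end{equation}
Theorems \ref{th:one} and \ref{th:two} give the following equivalents as $N\to\infty$.
\[
\begin{array}{c|ccccc|c}
 & \Delta & h & J & \Psi & I,\ T & I,\ T\text{ given }\Delta,h,J,\Psi\\ \hline
\varepsilon_N/A_N\sim & 4\sigma & 1 & 4 & 8 & \frac12\ln\sigma & (128N)^{-2}
\end{array}
\]
They also show that $\Omega_N\sim2\Lambda(M)\,\varepsilon_N$ in every column, for each fixed $M$. Here
\begin{equation}\label{eq:Lambda}
\Lambda(M)=\min_{0\leqslant a<1}\exp\Big\{-\int_\R\ln\Big(a\,g(x)+\frac{1-a}{M}\Big)\,d\varpi(x)\Big\},
\end{equation}
where
\[
g(x)=\frac{\sqrt{x^2+4}}{2x^2}\,e^{-x^2},\qquad d\varpi(x)=\frac{2\,dx}{\pi(x^2+4)} .
\]

\subsection{Earlier Work}

The sequel \cite{tan2} lengthens the chains of inequalities of \cite{tan} for a fixed list of eleven measures. Expansions in arbitrarily many higher-order divergences were studied by Tops{\o}e \cite{top}, for triangular discriminations, and in \cite{bar,nn,nh}, for powers of chi. These are Taylor expansions, and the convergence criterion in \cite{nh} assumes a bounded likelihood ratio. Harremo\"es and Vajda \cite{hv} and Guntuboyina, Saha and Schiebinger \cite{gss} reduce sharp inequalities among finitely many $f$-divergences to finite-dimensional problems. This does not give their behaviour as the number of divergences grows. We know of no earlier lower bound for $\varepsilon_N$ or $\Omega_N$.

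Several ideas below are classical. The duality between moment matching and best approximation is used as in \cite{lns,cl}. The exponent $2\sigma$ by itself is the one expected from the theory of Hermite and Laguerre series \cite{hil,wan}. Our extremal error functions are modelled on those of Bernstein and Achieser for a simple pole \cite{ach}; see also Lubinsky \cite{lub}. Geometric means like (\ref{eq:Lambda}) come from Szeg\H{o}'s theory \cite{sze}, developed for exponential weights in \cite{ls}. Our contribution is the exact equivalents, including the effect of the normalization of $P$ and $Q$ and of the auxiliary measures.

Let $\HH_m$ be the space of functions $e^{-x^2}p(x)$, where $p$ is a polynomial of degree less than $m$. Let $\psi_0,\psi_1,\dots$ be the Hermite functions obtained by orthonormalizing the functions $x^ke^{-x^2}$ in $L^2(\R)$, and let $L_k$ be the Laguerre polynomials. We need the following known facts.

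\begin{lemma}\label{lem:known}
For $x,x'\in\R$, $y\geqslant0$ and $0\leqslant z<1$ we have $|\psi_k(x)|\leqslant1$, $|L_k(2y)|\leqslant e^{y}$,
\[
\sum_kz^k\psi_k(x)\psi_k(x')=\sqrt{\frac{2}{\pi(1-z^2)}}\,
\exp\Big\{-\frac{1-z}{1+z}\frac{(x+x')^2}{2}-\frac{1+z}{1-z}\frac{(x-x')^2}{2}\Big\},
\]
and $(1-z)\sum_kz^kL_k(2y)=e^{-2yz/(1-z)}$.
\end{lemma}

The first bound follows from Indritz \cite{ind}. The displayed identity is Mehler's formula; for it and the other two facts see \cite{sze}.

\section{Integral Forms of the Divergence Measures}

Write a letter of a pair as $(p_i,q_i)=(\gamma e^\theta,\gamma e^{-\theta})$ and put
\[
x=\frac{p_i-q_i}{\sqrt{p_iq_i}}=2\sinh\theta,\qquad y=x^2,\qquad u=\cosh\theta=\tfrac12\sqrt{y+4}.
\]
Attach to the pair the measure $\mu=\sum_{x_i\ne0}\gamma_iy_ie^{y_i}\delta_{x_i}$ on $\R\setminus\{0\}$. Then
\[
K_t=\int x^{2t}e^{-x^2}d\mu,\qquad E_K=\int d\mu,\qquad
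\int g\,d\mu=\sum_{p_i\neq q_i}\frac{p_i+q_i}2\leqslant1 .
\]
Conversely, let $\mu\geqslant0$ be finitely supported with $\int g\,d\mu\leqslant1$. Replace an atom of mass $c$ at $x=2\sinh\theta$ by the two letters $(\gamma e^{\pm\theta},\gamma e^{\mp\theta})$, where $\gamma=ce^{-y}/(2y)$. They give mass $c\,g(x)$ to each of $P$ and $Q$. Put any remaining mass on two letters with $p_i=q_i$. The measure of the resulting pair agrees with $\mu$ on even functions.

The summand of each of our measures has the form $\gamma y\,\varphi_D(y)$. Hence
\[
D=\int f_D\,d\mu,\qquad f_D(x)=e^{-x^2}\varphi_D(x^2).
\]
We list $\varphi_D$ as a function of $u$, together with $\rho_D(v)$, the value of $-\im\varphi_D$ at $u=iv$, $v>0$.

\smallskip\noindent\textbf{(i) For $\Delta$ and $\Psi$:}
\[
\varphi_\Delta=\frac1{2u},\quad\rho_\Delta=\frac1{2v},\qquad\varphi_\Psi=2u,\quad\rho_\Psi=-2v .
\]
\textbf{(ii) For $h$:} The summand is $\gamma(u-1)$, so
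\[
\varphi_h=\frac1{4(1+u)},\qquad\rho_h=\frac{v}{4(1+v^2)} .
\]
\textbf{(iii) For $J$:} The summand is $4\gamma\theta\sinh\theta$, so
\[
\varphi_J=\frac{\theta}{\sinh\theta}=\int_0^\infty\frac{dt}{u+\cosh t},\qquad
\rho_J=\int_0^\infty\frac{v\,dt}{v^2+\cosh^2t}=\frac{\arsinh v}{\sqrt{1+v^2}} .
\]
\textbf{(iv) For $T$ and $I$:} The summand of $T$ is $\gamma u\ln u$, so
\[
\varphi_T=\frac{u\ln u}{4(u^2-1)},\qquad\rho_T=\frac{v\ln v}{4(1+v^2)},\qquad\rho_I=\frac14\rho_J-\rho_T .
\]

We extend $f_D$ and $\rho_D$ linearly to combinations of the six measures. Each $\varphi_D$ is analytic for $\re u>0$, that is, for $y\notin(-\infty,-4]$. It is $O(|y|^{1/2})$ at infinity and $O(|y+4|^{-1/2})$ at $-4$. Cauchy's formula for $(\varphi_D(y)-\varphi_D(0))/y$ in the cut plane gives
\begin{equation}\label{eq:cauchy}
\varphi_D(y)=\varphi_D(0)+\frac1\pi\int_4^\infty\rho_D\big(\tfrac12\sqrt{s-4}\big)\Big(\frac1{y+s}-\frac1s\Big)ds .
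\end{equation}

Call a measure $\mu\geqslant0$ on $\R\setminus\{0\}$ \textit{admissible} if $\int d\mu\leqslant M$ and $\int g\,d\mu\leqslant1$. For a real bounded continuous function $R$ put
\[
\|R\|_M=\sup\Big\{\int R\,d(\mu-\mu'):\ \mu,\mu'\text{ admissible}\Big\}.
\]
Finitely supported measures give the same supremum, as one sees by restricting to compact sets and taking Riemann sums. Define the seminorms
\begin{align*}
d_N(f)&=\inf\{\|f-H\|_\infty:\ H\in\HH_{2N}\},\\
\omega_N(f)&=\inf\{\|f-H-c\|_M:\ H\in\HH_{2N}\text{ real and even},\ c\in\R\}.
\end{align*}
In $d_N$ we allow complex $f$ and $H$. If $f$ is real and even, $H$ can be taken real and even, and therefore $\omega_N(f)\leqslant2Md_N(f)$.

\begin{lemma}\label{lem:dual}
With both infima taken over $D'\in D+\spn S$, we have
\[
\varepsilon_N(D\mid S)=\inf d_N(f_{D'}),\qquad\Omega_N(D;M\mid S)=\inf\omega_N(f_{D'}).
\]
\end{lemma}

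\begin{proof}
A small atom at any $x\neq0$ comes from a pair. So a linear inequality holds for all pairs exactly when it holds for the integrands. This is the first identity.

In the second, the inequality $\leqslant$ is clear. Let $b_1,\dots,b_k$ be a basis of the span of the functions $1$, $x^{2t}e^{-x^2}$ $(t<N)$ and $f_X$ $(X\in S)$. Consider the vectors
\[
(s_0,s)=\int(f_D,b_1,\dots,b_k)\,d(\mu-\mu'),
\]
where $\mu,\mu'$ are admissible and finitely supported. They form a bounded symmetric convex set. By linear independence, its projection to the coordinates $s$ contains a neighbourhood of $0$. The supremum of $s_0$ for given $s$ is a concave function, equal to $\Omega_N$ at $s=0$. If $c$ is a supergradient at that point, then $s_0\leqslant\Omega_N+c\cdot s$ on the whole set. This says that $\|f_D-\sum c_jb_j\|_M\leqslant\Omega_N$.
\end{proof}

\section{Approximation by Weighted Polynomials}

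From now on $N$ is large, and
\[
\kappa=N^{-1/3},\quad\chi(x)=e^{-\kappa x^2},\quad\tau=\sigma-N^{-1/12},\quad\tau'=\sigma+N^{-1/12}.
\]
We also put $\eta=\exp(-N^{1/12}/5)$, which tends to zero faster than any power of $1/N$. The first lemma says that $\HH_{2N}$ nearly contains the frequencies below $\tau$ and is nearly orthogonal to those above $\tau'$.

\begin{lemma}\label{lem:wave}
The following hold uniformly in $\xi$ and $t$.

(i) $d_N(\chi e^{i\xi x})=O(\eta\,e^{-2(\sigma-|\xi|)})$ for $|\xi|\leqslant\tau$.

(ii) $d_N(e^{-tx^2})=O(\eta\,e^{-2\sigma})$ for $\kappa\leqslant t\leqslant1$.

(iii) If $G_N\in\HH_{2N+2}$ and $|G_N|\leqslant C(1+x^2)$, then $\int G_N\chi e^{i\xi x}dx\to0$ for $\xi\geqslant\tau'$.
\end{lemma}

\begin{proof}
Let $c_k(t,\xi)=\int e^{-tx^2+i\xi x}\psi_k(x)\,dx$, where $\kappa\leqslant t\leqslant1$. Mehler's formula and Gaussian integration in $x+x'$ and $x-x'$ give
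\[
\sum_k|c_k(t,\xi)|^2z^k=\sqrt{\frac{2\pi}{(1+t)^2-(1-t)^2z^2}}\;\exp\frac{\xi^2(z-1)}{2(1+t+(1-t)z)} .
\]
By analyticity this holds whenever $(1-t)|z|<1+t$. Take $z=e^{\pm\kappa}$. Then $(1-t)z\leqslant1$, so the square root is $O(\kappa^{-1/2})$. For $t=\kappa$ the exponent is $\xi^2(\pm\kappa/4+O(\kappa^3))$, and $\kappa^3\sigma^2=8$. Bounding one term by the whole sum, we get
\begin{equation}\label{eq:ck}
|c_k(\kappa,\xi)|\leqslant C\kappa^{-1/4}e^{-\kappa|k-\xi^2/4|/2}\quad(|\xi|\leqslant2\sigma),
\qquad|c_k(t,0)|\leqslant C\kappa^{-1/4}e^{-\kappa k/2}.
\end{equation}

\noindent\textbf{(i)} Since $|\psi_k|\leqslant1$ and $2N=\sigma^2/4$, the distance is at most
\[
\sum_{k\geqslant2N}|c_k(\kappa,\xi)|\leqslant C\kappa^{-5/4}e^{-\kappa\sigma(\sigma-|\xi|)/8}.
\]
Now use $\kappa\sigma/8\geqslant2+N^{1/6}/4$ and $\sigma-|\xi|\geqslant N^{-1/12}$.

\smallskip\noindent\textbf{(ii)} In the same way the distance is $O(\kappa^{-5/4}e^{-\kappa N})$, and $\kappa N=N^{2/3}$.

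\smallskip\noindent\textbf{(iii)} For $z=e^{-\kappa}$ the generating function decreases in $|\xi|$. So for $k\leqslant2N+1$ the bound (\ref{eq:ck}) at $\xi=\tau'$ holds for all $\xi\geqslant\tau'$, and it is $O(\eta)$. By the Cauchy-Schwarz inequality and the three-term recurrence, the $2N+2$ Hermite coefficients of $G_N$ are $O(\|(1+x^2)^2\psi_k\|_2)=O(N^2)$. The integral is therefore $O(N^3\eta)$.
\end{proof}

\subsection{The Main Term of the Error}

\begin{lemma}\label{lem:main}
For each of the six measures,
\[
d_N\big(f_D-\chi\re(e^{-i\tau x}\Phi_{D})\big)=O(\sigma\eta\,e^{-2\sigma}),
\]
where
\[
\Phi_{D}(x)=\frac2\pi\int_2^3\rho_D\big(\tfrac12\sqrt{b^2-4}\big)\frac{e^{(1-\kappa)b^2-b\tau}}{b+ix}\,db .
\]
\end{lemma}

\begin{proof}
Multiply (\ref{eq:cauchy}) by $e^{-x^2}$ and split the integral at $s=9$. Constant multiples of $e^{-x^2}$ lie in $\HH_{2N}$ and can be ignored.

\smallskip\noindent\textbf{(i) For $s\geqslant9$:} The Laguerre expansion of Lemma \ref{lem:known}, with $z=t/(t+2)$, gives for $t>0$
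\[
d_N\big(e^{-(1+t)x^2}\big)\leqslant\Big(\frac t{t+2}\Big)^N\leqslant\frac t2\,e^{-2(N-1)/(t+1)}\leqslant\frac t2\,e^{8t+8-8\sqrt{N-1}} .
\]
Integrating against $e^{-st}dt$, we get
\[
d_N\Big(\frac{e^{-x^2}}{x^2+s}\Big)\leqslant\frac{e^{8-8\sqrt{N-1}}}{2(s-8)^2}.
\]
Since $\rho_D=O(\sqrt s)$ and $8>4\sqrt2$, this range contributes $O(\eta e^{-2\sigma})$.

\smallskip\noindent\textbf{(ii) For $s=b^2$, $2\leqslant b\leqslant3$:} We use the identities
\begin{align*}
\frac{e^{-x^2}}{x^2+s}&=e^{(1-\kappa)s}\frac{\chi}{x^2+s}-\int_\kappa^1e^{(1-t)s}e^{-tx^2}dt,\\
\frac{\chi}{x^2+b^2}&=\frac{e^{-b\tau}}{b}\,\chi\re\frac{e^{-i\tau x}}{b+ix}+\frac1b\int_0^\tau e^{-b\xi}\chi\cos\xi x\,d\xi .
\end{align*}
By parts (ii) and (i) of Lemma \ref{lem:wave}, the seminorm $d_N$ of each integral is $O(\sigma\eta e^{-2\sigma})$, uniformly in $b$. Integration against $\pi^{-1}\rho_D\,ds$, with $ds=2b\,db$, completes the proof.
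\end{proof}

Put
\[
\zeta=\frac{2+ix}{2-ix},\qquad Z=1+\zeta^{-1}=\frac4{2+ix}.
\]
In the integral for $\Phi_D$ substitute $b=2+r/\tau$. The argument $v$ of $\rho_D$ then satisfies
\begin{equation}\label{eq:v}
\tau v^2=r\Big(1+\frac r{4\tau}\Big),\qquad0<r<\tau .
\end{equation}
Write
\[
\langle\rho\rangle_l=\int_0^\tau\rho(v)\,r^le^{-r}\,e^{(1-\kappa)b^2-4}\,dr .
\]
The last exponential is at most $e^5$ and tends to $1$ for each $r$. Expanding $1/(b+ix)$ in powers of $r/\tau$ gives, for fixed $m\geqslant1$,
\begin{equation}\label{eq:exp}
\Phi_D=\frac{e^{4-2\tau}}{2\pi\tau}\Big[\sum_{l<m}\frac{\langle\rho_D\rangle_l}{(-4\tau)^l}Z^{l+1}+O\big(\tau^{-m}\langle|\rho_D|\rangle_m\big)\Big].
\end{equation}
This is uniform in $x\in\R$ and in all linear combinations $D$ of the six measures.

\subsection{An Extremal Problem}

The map $x\mapsto\zeta$ identifies $\R\cup\{\infty\}$ with the unit circle, $\varpi$ with normalized arc length, and $x\mapsto-x$ with conjugation. Let $f_N$ be real, even, bounded and continuous, with $N$ running through an infinite set. We say that a Laurent polynomial $\Phi(\zeta)$ is a \textit{symbol} of $(f_N)$ if
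\[
d_N\big(f_N-\chi\re(e^{-i\tau x}\Phi)\big)\to0 .
\]

\textit{Adding a polynomial in $\zeta$ to a symbol gives another symbol.} Indeed, we have $\zeta=-1+4\int_0^\infty e^{-2\xi}e^{i\xi x}d\xi$. So every polynomial in $\zeta$ is the integral of $e^{i\xi x}$ against a finite complex measure on $[0,\infty)$. After multiplication by $\chi e^{-i\tau x}$, Lemma \ref{lem:wave}(i) applies to the part with $\xi\leqslant2\tau$, and the rest tends uniformly to zero.

\begin{lemma}\label{lem:ext}
Fix $M>0$ and $m\geqslant1$. Let $(f_N)$ have the symbol $\Phi=\zeta^{-m}V(\zeta)$, where $V$ is a real polynomial with $V(0)=1$. Then
\begin{equation}\label{eq:low}
\liminf\omega_N(f_N)\geqslant2\Lambda(M),\qquad\liminf d_N(f_N)\geqslant1 .
\end{equation}
If $V=1$, then $d_N(f_N)\to1$. For every $\epsilon>0$ there is a choice of $V$, depending only on $\epsilon$ and $M$, for which $\limsup\omega_N(f_N)\leqslant2(1+\epsilon)\Lambda(M)$.
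\end{lemma}

\begin{proof}
We divide the proof into five parts.

\smallskip\noindent\textbf{(i) The optimal weight.} Let $w_a=ag+(1-a)/M$. The function $a\mapsto\int\ln w_a\,d\varpi$ is continuous and concave on $[0,1)$ and differentiable on $(0,1)$. Its slope at $0$ is $\int(Mg-1)\,d\varpi=+\infty$. It tends to $-\infty$ as $a\to1$, because $\int\ln g\,d\varpi=-\infty$. Hence it has an interior maximum. Let $w$ be the corresponding $w_a$. We have $\int(g-1/M)w^{-1}d\varpi=0$ and $\int(ag+(1-a)/M)w^{-1}d\varpi=1$. Therefore
\begin{equation}\label{eq:w}
\int\frac gw\,d\varpi=1,\qquad\int\frac{d\varpi}w=M,\qquad\Lambda(M)=\exp\Big(-\int\ln w\,d\varpi\Big).
\end{equation}
Also, $\int w\,d\mu\leqslant1$ for every admissible $\mu$.

\smallskip\noindent\textbf{(ii) Two polynomials.} Let $W$ be a positive continuous function on the circle, invariant under conjugation. There is a real polynomial of modulus at most $W$ whose value at $0$ is arbitrarily close to $\exp\int\ln W\,d\varpi$. To find it, approximate $\ln W$ uniformly by $\re p(\zeta)$ with $p$ a real polynomial, take a Taylor polynomial of $e^p$, and multiply by a constant slightly less than $1$.

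Apply this to $W=\min(w,C)$ with $C$ large, and divide by the value at $0$. We get a real polynomial $V_\epsilon$ with
\[
V_\epsilon(0)=1,\qquad|V_\epsilon|\leqslant(1+\epsilon)\Lambda(M)\,w .
\]
Next, $|1-\zeta|^2=4x^2/(x^2+4)$, so $W=1/(w|1-\zeta|^2)$ is positive and continuous on the circle. Since $\int\ln|1-\zeta|\,d\varpi=0$, we get a real polynomial $U$, divisible by $(1-\zeta)^2$, with
\[
|U|\leqslant1/w,\qquad U(0)\geqslant(1-\epsilon)\Lambda(M).
\]

\noindent\textbf{(iii) Upper bounds.} By the definition of a symbol there are real $H_N\in\HH_{2N}$ with $|f_N-H_N|\leqslant|V|+o(1)$ uniformly. Since $f_N$ and $|V|$ are even in $x$, we may take $H_N$ even. For $V=1$ this gives $\limsup d_N(f_N)\leqslant1$. For $V=V_\epsilon$ it gives $|f_N-H_N|\leqslant((1+\epsilon)\Lambda(M)+o(1))w$, because $\inf w>0$. The bound on $\omega_N$ follows from $\int w\,d\mu\leqslant1$.

\smallskip\noindent\textbf{(iv) High frequencies of an arbitrary error.} Let $R_N=f_N-H_N-c_N$ be any competitors in the definition of $\omega_N$. For the lower bound we may pass to a subsequence on which $\|R_N\|_M$ has a finite limit. Testing with single atoms gives $|R_N(x)|\leqslant C(1+x^{-2})$. Write
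\begin{equation}\label{eq:R}
R_N=\chi\re(e^{-i\tau x}\Phi)+G_N-c_N+o(1),\qquad G_N\in\HH_{2N},
\end{equation}
with $o(1)$ uniform in $x$. Letting $x\to\infty$ shows that $c_N$ is bounded. Consequently $x^2G_N\in\HH_{2N+2}$ is bounded by $C(1+x^2)$. We claim that, for fixed integers $k$ and $j$,
\begin{equation}\label{eq:claim}
\int R_Ne^{ik\tau'x}\zeta^j(1-\zeta)^2d\varpi\to
\begin{cases}
\frac12\int\Phi\,\zeta^j(1-\zeta)^2d\varpi,&k=1,\ j\geqslant1,\\
0,&k\geqslant2,\ j\in\mathbb Z.
\end{cases}
\end{equation}
The terms of (\ref{eq:R}) other than $G_N$ give these limits, by dominated convergence and the Riemann-Lebesgue lemma. Here we use $\chi\to1$ and $\tau'-\tau\to0$. The term $G_N$ contributes
\[
\int x^2G_N(x)\,e^{ik\tau'x}\,r_j(x)\,dx,\qquad r_j(x)=-\frac{8\,\zeta^{j-1}}{\pi(2-ix)^4}.
\]
Inserting a factor $\chi$ changes this by $o(1)$, again by dominated convergence. Partial fractions give $r_j(x)=\int\hat r_j(\xi)e^{i\xi x}d\xi$ with $\hat r_j(\xi)=O(e^{-|\xi|})$. If $j\geqslant1$, then $\hat r_j$ vanishes for $\xi<0$. By Lemma \ref{lem:wave}(iii), the range $k\tau'+\xi\geqslant\tau'$ contributes $o(1)$. For $k=1$, $j\geqslant1$ nothing else remains. For $k\geqslant2$ the remaining range has $\xi<-\tau'$ and contributes $O(\kappa^{-3/2}e^{-\tau'})$. This proves (\ref{eq:claim}).

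The functions $(1-\zeta)^2R_N$ are uniformly bounded, and Laurent polynomials are dense in $L^1(\varpi)$. So for $k\geqslant2$ we may replace $\zeta^j$ in (\ref{eq:claim}) by any fixed bounded measurable function.

\smallskip\noindent\textbf{(v) Lower bounds.} Fix an integer $L\geqslant2$. The Fej\'er kernel $\mathcal F(z)=\sum_{|k|<L}(1-|k|/L)z^k$ is nonnegative on the circle. Define
\[
e^{i\vartheta}=e^{i\tau'x}\zeta^m\frac U{|U|},\qquad d\mu_\pm=\mathcal F(\pm e^{i\vartheta})\,|U|\,d\varpi .
\]
By the Riemann-Lebesgue lemma and (\ref{eq:w}),
\[
\int d\mu_\pm\to\int|U|\,d\varpi\leqslant M,\qquad\int g\,d\mu_\pm\to\int g|U|\,d\varpi\leqslant1 .
\]
Thus $\mu_\pm$ are admissible after multiplication by a common factor $1-o(1)$. Moreover,
\[
\int R_N\,d(\mu_+-\mu_-)=4\sum_{0<k<L,\ k\text{ odd}}\Big(1-\frac kL\Big)\re\int R_Ne^{ik\vartheta}|U|\,d\varpi .
\]
By part (iv), the integrals with $k\geqslant3$ tend to $0$, and the one with $k=1$ tends to $\frac12\int VU\,d\varpi=\frac12U(0)$. Hence
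\[
\lim\|R_N\|_M\geqslant2(1-1/L)(1-\epsilon)\Lambda(M).
\]
Letting $L\to\infty$ and $\epsilon\to0$ gives the first inequality in (\ref{eq:low}).

Since $\omega_N\leqslant2Md_N$, we now have, for every $M>0$,
\[
\liminf d_N(f_N)\geqslant\frac{\Lambda(M)}M\geqslant\exp\Big(-\int\ln(1+Mg)\,d\varpi\Big).
\]
The right side tends to $1$ as $M\to0$. This gives the second inequality.
\end{proof}

\section{Inequalities with $N$ Terms of the Series}

\begin{theorem}\label{th:one}
With $\sigma$ and $A_N$ as in (\ref{eq:A}), we have as $N\to\infty$
\[
\varepsilon_N(\Delta)\sim4\sigma A_N,\quad\varepsilon_N(h)\sim A_N,\quad\varepsilon_N(J)\sim4A_N,\quad\varepsilon_N(\Psi)\sim8A_N
\]
and
\[
\varepsilon_N(I)\sim\varepsilon_N(T)\sim\tfrac12A_N\ln\sigma .
\]
For each of these measures $D$ and each fixed $M>0$,
\[
\Omega_N(D;M)\sim2\Lambda(M)\,\varepsilon_N(D).
\]
\end{theorem}

\begin{proof}
Put $\lambda_N=e^{4-2\tau}\langle\rho_D\rangle_0/(2\pi\tau)$. We evaluate it using (\ref{eq:v}), dominated convergence, and $\sigma-\tau\to0$.

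\smallskip\noindent\textbf{(i) For $\Delta$:} Here $\tau^{-1/2}\rho_\Delta\to\frac12r^{-1/2}$. So $\langle\rho_\Delta\rangle_0\sim\frac12\sqrt{\pi\sigma}$ and $\lambda_N\sim4\sigma A_N$.

\smallskip\noindent\textbf{(ii) For $h$, $J$ and $\Psi$:} Here $\tau^{1/2}\rho_D\to c\,r^{1/2}$, with $c=\frac14$, $1$ and $-2$ respectively. So $\langle\rho_D\rangle_0\sim\frac c2\sqrt{\pi/\sigma}$ and $\lambda_N\sim4cA_N$.

\smallskip\noindent\textbf{(iii) For $T$ and $I$:} Since $2\ln v=\ln(\tau v^2)-\ln\tau$, we have $\tau^{1/2}\rho_D/\ln\tau\to\mp\frac18r^{1/2}$, with the upper sign for $T$. So $\lambda_N\sim\mp\frac12A_N\ln\sigma$.

\smallskip
The same limits show that $\langle|\rho_D|\rangle_1=O(|\langle\rho_D\rangle_0|)$ in each case. By Lemma \ref{lem:main} and (\ref{eq:exp}) with $m=1$, the sequence $f_D/\lambda_N$ has the symbol $Z=1+\zeta^{-1}$. It therefore has every symbol $\zeta^{-1}V(\zeta)$ with $V(0)=1$. Lemma \ref{lem:ext} gives $d_N(f_D)\sim|\lambda_N|$ and $\omega_N(f_D)\sim2\Lambda(M)|\lambda_N|$. The theorem follows from Lemma \ref{lem:dual}.
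\end{proof}

\begin{remark}
The constants in \cite{tan} are limits at $p_i=q_i$. Choosing the $c_t$ by this rule means taking the Taylor polynomial of $\varphi_D$, and this fails for large $N$. For example,
\[
\varphi_\Delta(y)=\frac1\pi\int_4^\infty\frac{ds}{\sqrt{s-4}\,(y+s)} .
\]
Its Taylor remainder is the same integral with an extra factor $(-y/s)^N$. Keeping $s\leqslant5$ and taking $y=N$, we find that the error relative to $E_K$ is at least $\frac2{\pi(N+5)}\big(\frac N{5e}\big)^N$, which tends to infinity.
\end{remark}

\begin{remark}
Some control such as $E_K\leqslant M$ is necessary. Fix $N$. Take nodes $y_0=\epsilon$ and $y_j=j$ for $1\leqslant j\leqslant N$. Take weights with $\nu_0=1$ and $\sum\nu_jy_j^t=0$ for $t<N$; they stay bounded as $\epsilon\to0$. Put mass $c|\nu_j|e^{Ly_j}$ at $\sqrt{Ly_j}$, in $\mu$ if $\nu_j>0$ and in $\mu'$ otherwise, where $c$ is chosen so that $\int g\,d\mu=1$. Both $e^{x^2}g$ and $e^{x^2}f_h$ are asymptotic to $1/(2x)$ as $x\to\infty$. So, as $L\to\infty$, we get $\int f_h\,d\mu\to1$, while $\int f_h\,d\mu'\leqslant\int g\,d\mu'=O(\sqrt\epsilon)$. Thus two pairs with the same $K_0,\dots,K_{N-1}$ can have $h$ arbitrarily close to its opposite extremes $1$ and $0$.
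\end{remark}

\section{Inequalities Using the Other Measures}

The inequality (\ref{eq:tan}) bounds $T$ by means of $\Psi$ and $\Delta$ as well as terms of the series. We now allow all of
\[
S=\{\Delta,h,J,\Psi\}.
\]
The measures $F$, $B_1,\dots,B_6$ and $L_1,\dots,L_{15}$ of \cite{tan} are linear combinations of $\Delta,h,\Psi,K_0,K_1$, so they are allowed too.

\begin{theorem}\label{th:two}
Let $D$ be $I$ or $T$, and fix $M>0$. As $N\to\infty$,
\[
\varepsilon_N(D\mid S)\sim\frac{A_N}{(128N)^2}=\frac{e^{4-2\sigma}}{4096\sqrt\pi\,\sigma^{11/2}}
\]
and
\[
\Omega_N(D;M\mid S)\sim2\Lambda(M)\,\frac{A_N}{(128N)^2}.
\]
\end{theorem}

\begin{proof}
Since $I=\frac14J-T$, it is enough to treat $T$.

\smallskip\noindent\textbf{(i) A scaled basis.} We have $4\rho_h=v-v^3+v^5+O(v^7)$ and $\rho_J=v-\frac23v^3+\frac8{15}v^5+O(v^7)$. So the span of $\rho_\Delta,\rho_h,\rho_J,\rho_\Psi$ has the basis
\[
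\rho_1=\frac{\tau^{-1/2}}{v},\quad\rho_2=\tau^{1/2}v,\quad\rho_3=\tau^{3/2}(v-4\rho_h),\quad\rho_4=\tfrac52\tau^{5/2}(v+8\rho_h-3\rho_J),
\]
and $\rho_j\to r^{j-3/2}$ under (\ref{eq:v}). Put also
\[
\rho_0=\tau^{1/2}(8\rho_T+4\rho_h\ln\tau)=\frac{\tau^{1/2}v\ln(\tau v^2)}{1+v^2}\to r^{1/2}\ln r .
\]
For $0<r<\tau$ all five functions are bounded by $C(r^{-1/2}+r^{5/2})$. Hence their moments $\langle\rho_j\rangle_l$ converge to the integrals of the limits against $r^le^{-r}dr$. The members $D'$ of $T+\spn S$ are parametrized by $\alpha\in\R^4$ through
\[
\rho_{D'}=\tfrac18\tau^{-1/2}\rho,\qquad\rho=\rho_0+\sum_{j=1}^4\alpha_j\rho_j .
\]

\noindent\textbf{(ii) The moment that cannot be cancelled.} The matrix $(\langle\rho_j\rangle_l)$, $1\leqslant j\leqslant4$, $0\leqslant l\leqslant3$, tends to the Gram matrix of $1,r,r^2,r^3$ for the weight $r^{-1/2}e^{-r}$, which is invertible. For large $N$ we may therefore use
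\[
\beta_l=(-4\tau)^{4-l}\langle\rho\rangle_l/\sqrt\pi,\qquad0\leqslant l\leqslant3,
\]
as free real parameters in place of $\alpha$. Then $\alpha=\alpha^*+o(1)+O(|\beta|/\tau)$, where $\alpha^*$ makes
\[
Y(r)=r\ln r+\sum_{j=1}^4\alpha_j^*r^{j-1}
\]
orthogonal to all polynomials of degree at most $3$ for this weight.

The function $(r^{7/2}e^{-r})^{(4)}$ is the weight times a monic quartic. Using orthogonality and then four integrations by parts, whose boundary terms vanish, we get
\[
\int_0^\infty Y(r)\,r^{7/2}e^{-r}dr=\int_0^\infty Y(r)\,(r^{7/2}e^{-r})^{(4)}dr=\int_0^\infty\frac2{r^3}\,r^{7/2}e^{-r}dr=\sqrt\pi .
\]
Thus $\langle\rho\rangle_4=\sqrt\pi+o(1+|\beta|)$. Put
\[
\lambda_N=\frac{e^{4-2\tau}}{2\pi\tau}\cdot\frac1{8\tau^{1/2}}\cdot\frac{\sqrt\pi}{(4\tau)^4}\sim\frac{A_N}{(128N)^2}.
\]
We apply (\ref{eq:exp}) with $m=5$ to $D'$, and Lemma \ref{lem:main} to each measure occurring in $D'$. The coefficients of these measures are $O(\tau^2(1+|\beta|))$, so the errors from that lemma are $o(\lambda_N(1+|\beta|))$. Uniformly in $\beta\in\R^4$, we obtain
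\begin{equation}\label{eq:five}
d_N\Big(\frac{f_{D'}}{\lambda_N}-\chi\re\Big[e^{-i\tau x}\Big(Z^5+\sum_{l=0}^3\beta_lZ^{l+1}\Big)\Big]\Big)=o(1+|\beta|).
\end{equation}

\noindent\textbf{(iii) Upper bounds.} Let $V$ be a real polynomial with $V(0)=1$. Since $Z=1+\zeta^{-1}$, there is a fixed $\beta\in\R^4$ for which $Z^5+\sum\beta_lZ^{l+1}$ differs from $\zeta^{-5}V(\zeta)$ by a polynomial in $\zeta$. By (\ref{eq:five}), the corresponding sequence $f_{D'}/\lambda_N$ has the symbol $\zeta^{-5}V$. Lemmas \ref{lem:ext} and \ref{lem:dual} give both upper bounds.

\smallskip\noindent\textbf{(iv) Lower bounds.} Take any sequence $D'_N\in T+\spn S$, with parameters $\beta_N$. Every subsequence has a further subsequence of one of the following two kinds.

In the first kind, $\beta_N$ converges. Then $f_{D'_N}/\lambda_N$ has a symbol $\zeta^{-5}V$ with $V(0)=1$, and (\ref{eq:low}) applies to it.

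In the second kind, $|\beta_N|\to\infty$ and $\beta_N/|\beta_N|$ converges. By (\ref{eq:five}), the sequence $f_{D'_N}/(\lambda_N|\beta_N|)$ has as a symbol a real polynomial in $Z$ of some degree $m$, $1\leqslant m\leqslant4$. This is a nonzero multiple of some $\zeta^{-m}V$ with $V(0)=1$. By (\ref{eq:low}), both $d_N(f_{D'_N})/\lambda_N$ and $\omega_N(f_{D'_N})/\lambda_N$ tend to infinity.

So for every sequence $D'_N$ we have
\[
\liminf d_N(f_{D'_N})/\lambda_N\geqslant1,\qquad\liminf\omega_N(f_{D'_N})/\lambda_N\geqslant2\Lambda(M).
\]
Lemma \ref{lem:dual} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{th:two} limits every continuation of (\ref{eq:tan}) by these measures. Suppose that $I$ or $T$ is bounded below and above, for all pairs, by arbitrary functions of
\[
\Delta,\ h,\ J,\ \Psi,\ F,\ B_1,\dots,B_6,\ K_0,\dots,K_{N-1},\ E_K .
\]
For fixed $M$, the two bounds differ at some pair with $E_K\leqslant M$ by at least
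\[
(2\Lambda(M)-o(1))\,\frac{A_N}{(128N)^2},
\]
a quantity of order $N^{-11/4}e^{-4\sqrt{2N}}$. The constant $2\Lambda(M)$ cannot be increased.
\end{remark}

\end{document}
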